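\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill $\Box$\medskip}

\begin{document}

\begin{center}
{\bf SUPREMUM AND TERMINAL VALUE OF GAUSSIAN PROCESSES\\ OVER RANDOM INTERVALS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
\noindent
\textbf{Abstract.} Let $X$ be a continuous centered Gaussian process with stationary increments, and let $T$ be an independent log-Weibullian time with exponent $p$. D\c{e}bicki, Farkas and Hashorva gave sufficient conditions for $\sup_{[0,T]}X$ and $X(T)$ to be tail equivalent. We find a necessary and sufficient condition, assuming only that the variance of $X$ is either convex or regularly varying at infinity with index $\alpha\in(1,2]$. Regular variation alone is enough for $p<\alpha$, whereas for each $p>\alpha$ the ratio of the two tails can tend to infinity. For a convex variance of index 1 and $p<1$, the ratio can converge to $2-p$. For a convex variance with index in $(1,2)$ we also characterize all unbounded times for which the equivalence holds. This proves a conjecture of Arendarczyk and D\c{e}bicki for tails lighter than every Weibullian tail.

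\bigskip
\noindent
\textit{Keywords and phrases}: supremum of Gaussian process; random interval; stationary increments; log-Weibullian tail behavior; rapid variation.
\end{quote}

\section{Introduction}

Consider a centered Gaussian process $\{X(t),t\ge0\}$ with stationary increments, continuous sample paths and $X(0)=0$, whose variance function $v=\sigma^2$ is not identically zero. Let $T\ge0$ be a random variable (rv) independent of $X$, with $\pk{T>0}>0$. These assumptions are in force throughout. Set
$$
M(t)=\sup_{s\in[0,t]}X(s),\qquad m(t)=\E M(t),\qquad \RR(u)=\frac{\pk{M(T)>u}}{\pk{X(T)>u}}\ge1 .
$$
We ask when
\begin{equation}\label{equiv}
\lim_{u\to\infty}\RR(u)=1 .
\end{equation}
This relation reduces the tail of the supremum to that of the product of $\sigma(T)$ and an independent $N(0,1)$ rv. Arendarczyk and D\c{e}bicki (2011) obtained it for Weibullian $T$. Theorem 3.2 in D\c{e}bicki, Farkas and Hashorva (2013) extends their result to {\it log-Weibullian} $T$, i.e.,
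\begin{equation}\label{logW}
\log\pk{T>t}\sim-Lt^p,\quad t\to\infty,
\end{equation}
with some $L,p>0$. That theorem requires both of the conditions

\medskip
{\bf A1.} $v$ is regularly varying at infinity with index $\alpha\in(1,2]$;

{\bf A2.} $v$ is convex on $[0,\infty)$;
\medskip

\noindent
and in addition that $v$ is continuously differentiable and $v(t)\le Kt^\alpha$ for all $t>0$. Our first result determines exactly what is needed when only one of A1, A2 is kept.

\begin{theorem}\label{thm1}
Suppose that $T$ satisfies \eqref{logW} and that at least one of A1, A2 holds. Then \eqref{equiv} holds if and only if
\begin{equation}\label{crit}
q(t):=\frac{t^p\,m^2(t^{1-p})}{v(t)}\to0,\quad t\to\infty .
\end{equation}
\end{theorem}

In particular, the answer depends on the distribution of $T$ only through $p$. Under A1 we assume neither smoothness nor monotonicity of $v$, and nothing about its behavior at zero beyond the continuity of $X$.

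\begin{remark}\label{rem1}
Under A2, and also under A1 with $p\ne\alpha$, condition \eqref{crit} is equivalent to
\begin{equation}\label{crit2}
\frac{v(t^{1-p})}{t^{1-p}}=o\Bigl(\frac{v(t)}{t}\Bigr),\quad t\to\infty .
\end{equation}
A1 and A2 together imply \eqref{crit2} for every $p>0$, so Theorem \ref{thm1} contains the two results quoted above.
\end{remark}

Our second result concerns the distribution of $T$. Remark 3.1 in Arendarczyk and D\c{e}bicki (2011) asks for which other distributions \eqref{equiv} is true, and conjectures that it is true for lighter-than-Weibullian tails. Theorem \ref{thm2} and Corollary \ref{cor} answer this for a class of processes which contains theirs.

Regularly varying $T$, for which the asymptotics take another form, were treated by D\c{e}bicki, Zwart and Borst (2004). See D\c{e}bicki, Hashorva and Ji (2014) for threshold dependent random intervals and Arendarczyk (2016) for iterated processes. On a fixed index set, Talagrand (1988) characterized the Gaussian processes whose supremum is tail equivalent to a single marginal, in terms of local expected suprema. Exact asymptotics in that setting are given in Piterbarg (1996) and Hashorva, Kobelkov and Piterbarg (2019). Condition \eqref{crit} is in the spirit of Talagrand's criterion. Here, however, the relevant interval grows with $u$, and under A1 the behavior of $v$ near its right end is not prescribed.

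We apply Theorem \ref{thm1} and the estimates behind it to:\\
$\diamond$ processes with rough sample paths, for which \eqref{equiv} breaks down at an explicit value of $p$,\\
$\diamond$ convex variance functions of index $1$, for which $\RR(u)$ can have a limit strictly between $1$ and $2$.

Section 2 deals with general distributions of $T$, and Section 3 contains the two applications. The proofs are collected in Section 4.

\section{General and Lighter-than-Weibullian Times}

A rv $U$ with infinite right endpoint has a {\it rapidly varying} tail if $\pk{U>\lambda u}=o(\pk{U>u})$ as $u\to\infty$, for each $\lambda>1$. For unbounded $T$ define
$$
\Lambda(t)=\sup_{0<s<t}\ \frac{v(s)}{v(t)}\,\log\frac{\pk{T>s}}{\pk{T>t}} .
$$

\begin{theorem}\label{thm2}
Suppose that A1 and A2 hold and that $T$ is unbounded. The following statements are equivalent:\\
(i) $X(T)$ has a rapidly varying tail;\\
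(ii) $\Lambda(t)\to\infty$ as $t\to\infty$.\\
They imply \eqref{equiv}. If $\alpha<2$, then they are also necessary for \eqref{equiv}.
\end{theorem}

Necessity does not extend to $\alpha=2$, since $\RR\equiv1$ for $X(t)=tX(1)$ and any $T$. The next result shows how far \eqref{logW} can be relaxed to bounds on the tail of $T$.

\begin{corollary}\label{cor}
Suppose that A1 and A2 hold.\\
(a) Relation \eqref{equiv} holds for each unbounded $T$ which has a rapidly varying tail, or satisfies $\E e^{\ve v(T)}<\infty$ for some $\ve>0$, or satisfies
\begin{equation}\label{twos}
t^{p_1}\le-\log\pk{T>t}\le t^{p_2}\quad\text{for all large }t,
\end{equation}
where $0<p_1\le p_2$ and $1/p_1-1/p_2<1/\alpha$. If $v(s)=o(s)$ as $s\downarrow0$, then it also holds for each bounded $T$.\\
(b) Let $\alpha<2$, and let $\phi$ be a positive, nondecreasing, unbounded function with $\liminf_{t\to\infty}\phi(t)/v(t)=0$. There exists $T$ such that $\pk{T>t}\le e^{-\phi(t)}$ for all large $t$ and
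\begin{equation}\label{osc}
\liminf_{u\to\infty}\RR(u)=1,\qquad\limsup_{u\to\infty}\RR(u)=2 .
\end{equation}
Likewise, if $\alpha<2$ and $1/p_1-1/p_2>1/\alpha$, then some $T$ satisfies both \eqref{twos} and \eqref{osc}.
\end{corollary}

\begin{remark}
The processes in Arendarczyk and D\c{e}bicki (2011) satisfy A1 with $\alpha<2$, A2 and $v(s)=o(s)$ at zero. By (a), their conjecture holds for every $T$ whose tail is lighter than all Weibullian tails. Domination by a single Weibullian tail need not be enough. For fractional Brownian motion $B_H$ with Hurst index $H\in(1/2,1)$, the bound $\pk{T>t}\le e^{-Lt^p}$ for large $t$ guarantees \eqref{equiv} if and only if $p\ge2H$. The oscillation in \eqref{osc} is the largest possible, because A2 implies $\RR\le2$.
\end{remark}

\section{Applications}

In this section $T$ is again log-Weibullian. We first drop convexity, and then keep convexity but lower the index to $1$.

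\subsection{Processes with rough sample paths}

For a fixed interval, \eqref{equiv} depends on the local regularity of $X$. For a log-Weibullian interval and under A1, local regularity plays no role as long as $p<\alpha$.

\begin{theorem}\label{thm3}
Suppose that A1 and \eqref{logW} hold.\\
(a) If $p<\alpha$, or if $p=\alpha$ and $\liminf_{t\to\infty}v(t)/t^\alpha>0$, then \eqref{equiv} holds.\\
(b) Relation \eqref{equiv} holds for all $p>0$ if and only if $v(s)=O(s^\gamma)$ as $s\downarrow0$, for each $\gamma<1$.\\
(c) Let $X=B_{\alpha/2}+B_{\beta/2}$ be a sum of independent fractional Brownian motions with $\beta\in(0,1)$, so that $v(t)=t^\alpha+t^\beta$. Then \eqref{equiv} holds if and only if
$$
p<p^*:=\frac{\alpha-\beta}{1-\beta}.
$$
Moreover, $\RR(u)\to\infty$ if $p>p^*$.
\end{theorem}

Since $p^*\downarrow\alpha$ as $\beta\downarrow0$, statement (a) cannot be extended to any $p>\alpha$. This is so even for variance functions which are smooth on $(0,\infty)$ and ultimately convex.

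\subsection{Convex variance functions of index one}

At the boundary $\alpha=1$, the ratio appearing in \eqref{crit2} is exactly the correction to \eqref{equiv}.

\begin{theorem}\label{thm4}
Suppose that \eqref{logW} and A2 hold and that $v$ is regularly varying at infinity with index $1$. If $p=1$, assume further that $v(t)/t\to\infty$. Then, with $\tau=\tau(u)$ the solution of $\tau^pv(\tau)=u^2$,
$$
\RR(u)=1+\frac{\tau^p\,v(\tau^{1-p})}{v(\tau)}+o(1),\quad u\to\infty .
$$
\end{theorem}

For example, let $X(t)=\int_0^tZ(s)\,ds$, where $Z$ is a centered stationary Gaussian process with covariance function $1/(1+|t|)$. Then $v(t)=2(1+t)\log(1+t)-2t$, and for every $T$ satisfying \eqref{logW}
$$
\pk{\sup_{t\in[0,T]}X(t)>u}\sim\max(1,2-p)\,\pk{X(T)>u},\quad u\to\infty .
$$
Thus one process with continuously differentiable paths yields every limit in $[1,2)$.

\begin{remark}\label{rem3}
For index $1$, Theorem \ref{thm1} is false without convexity. Let $v(t)=2(t-1+e^{-t})+8(1-\cos t)$, which corresponds to an integrated Ornstein--Uhlenbeck process plus an independent random sinusoid. If $T$ takes values in $\{2\pi,4\pi,\ldots\}$ and satisfies \eqref{logW} with $p>1$, then \eqref{crit} holds, but $\RR(u)\to\infty$.
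\end{remark}

\section{Proofs}

We write $\varphi$ and $\Psi$ for the density and the tail of $N(0,1)$. The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. The uniform convergence theorem, Potter's bounds and Karamata's theorem are used as in Bingham et al.\ (1987). Put
$$
\ell(t)=\frac{v(t)}t,\quad\bar\sigma(t)=\max_{s\le t}\sigma(s),\quad\Delta_t(s)=v(t)-v(t-s),\quad J(a,b)=\int_a^b\frac{m^2(r)}{r^2}\,dr .
$$
A zero of $v$ in $(0,\infty)$ would make $v$ periodic, so $v>0$ there under A1 or A2.

{\it The expected supremum.} The function $m$ is finite, continuous, nondecreasing and subadditive, with $m(0)=0$. Since $M(t)\ge X(s)^+$ for $s\le t$, we have $\bar\sigma^2\le2\pi m^2$. Gaussian concentration (Theorem 5.8 in Boucheron et al.\ (2013)) states that
\begin{equation}\label{BT}
Var(M(t))\le\bar\sigma^2(t),\qquad\pk{M(t)>m(t)+x}\le e^{-x^2/(2\bar\sigma^2(t))},\quad x\ge0 .
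\end{equation}
Treating $x\ge2m(t)$ and $x<2m(t)$ separately, we get
\begin{equation}\label{BT2}
\pk{M(t)>x}\le2\exp\Bigl(-\frac{x^2}{16\pi m^2(t)}\Bigr),\quad x\ge0 .
\end{equation}
The rv $M'=\sup_{s\le t}(X(t+s)-X(t))$ is distributed as $M(t)$, and
$$
M(2t)\le X(t)^++m(t)+(M(t)-m(t))^++(M'-m(t))^+ .
$$
Hence \eqref{BT} gives
\begin{equation}\label{dbl}
m(2t)\le m(t)+2\bar\sigma(t),\qquad\text{and so}\qquad m(t)\le2\sum_{k\ge1}\bar\sigma(2^{-k}t).
\end{equation}
Under A1 we have $\bar\sigma\sim\sigma$ at infinity. Iterating the first inequality in \eqref{dbl} and using Potter's bounds, we obtain $m\le C\sigma$ on $[1,\infty)$.

Under A2 the function $\ell$ is nondecreasing, so the second inequality in \eqref{dbl} gives $m\le C\sigma$ on $(0,\infty)$. Since always $v(2t)\le4v(t)$, convexity also yields
\begin{equation}\label{cvx}
s\ell(t)\le\Delta_t(s)\le s\,\frac{v(2t)-v(t)}t\le3s\ell(t),\quad0\le s\le t .
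\end{equation}
In particular $Cov(X(s),X(t))\ge v(s)$ for $s\le t$. The usual Slepian comparison with the time-changed Brownian motion $B_{1/2}(v(\cdot))$ then shows that under A2
\begin{equation}\label{slep}
\pk{M(t)>u}\le2\Psi(u/\sigma(t)),\quad u>0 .
\end{equation}

{\it Increments of the variance.} For any $X$ and $0\le2s\le t$,
\begin{equation}\label{sec}
|\Delta_t(2s)-2\Delta_t(s)|=2\,|Cov(X(s),X(t)-X(t-s))|\le2v(s).
\end{equation}
Under A1 this inequality takes the place of convexity. We sum it over dyadic scales, as is done for second differences in Zygmund (1945). Fix $\eta\in(0,1/2]$. For $0<s\le\eta t$ choose $n\ge0$ with $s'=2^ns\in(\eta t/2,\eta t]$. Since $\ell(r)\le2\pi m^2(r)/r\le4\pi J(r,2r)$,
$$
\Bigl|\frac{\Delta_t(s)}s-\frac{\Delta_t(s')}{s'}\Bigr|\le\sum_{k=0}^{n-1}\ell(2^ks)\le4\pi J(s,\eta t).
$$
By A1, $\Delta_t(xt)/(xv(t))\to(1-(1-x)^\alpha)/x\in[1,2]$ uniformly for $x\in[\eta/2,\eta]$. Consequently, under A1, for all large $t$
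\begin{equation}\label{incr}
\frac{\ell(t)}2-4\pi J(s,\eta t)\le\frac{\Delta_t(s)}s\le3\ell(t)+4\pi J(s,\eta t),\quad0<s\le\eta t .
\end{equation}
We shall combine this with the following consequence of the monotonicity of $m$:
\begin{equation}\label{sJ}
sJ(s,b)\le m^2(a)+aJ(a,b),\quad0<s\le a\le b .
\end{equation}

{\it Deterministic intervals.} For $t,u>0$ and $0<w\le t$ define
$$
z=\frac u{\sigma(t)},\qquad\theta=\frac u{v(t)},\qquad h=\frac t{z^2},\qquad\text{so that}\quad\theta^2h\,\ell(t)=1,
$$
and
$$
R_w=\frac{\pk{\sup_{s\in[t-w,t]}X(s)>u}}{\Psi(z)},\qquad R(t,u)=\frac{\pk{M(t)>u}}{\Psi(z)} .
$$
Further, let
$$
N=\frac{X(t)}{\sigma(t)},\qquad d(s)=\theta^2Cov(X(s),X(t))=\frac{\theta^2}2\bigl(\Delta_t(s)+v(s)\bigr),\qquad Y(s)=\theta X(s)-\frac{d(s)N}z .
$$
The process $Y$ is independent of $N$. We use the conditioning from the proof of Pickands' lemma, see Piterbarg (1996). On $[0,t]$ the processes $X(t-s)$ and $X(s)-X(t)$ have the same law, so
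$$
(R_w-1)\Psi(z)=\pk{M(w)-X(t)>u\ge-X(t)}.
$$
Conditioning on $-X(t)=u-y/\theta$ gives
\begin{equation}\label{rep}
R_w=1+\frac{\varphi(z)}{z\Psi(z)}\int_0^\infty e^{y-y^2/(2z^2)}\,\pk{G_y>y}\,dy,\qquad G_y=\sup_{s\le w}\Bigl(Y(s)-\Bigl(1-\frac y{z^2}\Bigr)d(s)\Bigr).
\end{equation}
The factor $\varphi(z)/(z\Psi(z))$ is at least $1$ and tends to $1$ as $z\to\infty$. The range $y>z^2/2$ corresponds to $-X(t)<u/2$, which forces $M(w)>u/2$. By \eqref{BT2}, its contribution to $R_w$ is at most $2e^{-z^2}/\Psi(z)$, and thus vanishes as $z\to\infty$, provided that
\begin{equation}\label{small}
64\pi m^2(w)\le v(t).
\end{equation}
Finally, $Y=\E(\theta X\,|\,Y)$, so Jensen's inequality gives, for $\lambda>0$ and each continuous function $f$,
\begin{equation}\label{jen}
\E\exp\Bigl(\lambda\sup_{s\le w}(Y(s)-f(s))\Bigr)\le\E\exp\Bigl(\lambda\sup_{s\le w}(\theta X(s)-f(s))\Bigr).
\end{equation}

In Lemmas \ref{low}--\ref{conv} the parameters run through an arbitrary sequence along which $z\to\infty$, and all limits refer to this sequence. The first lemma provides the lower bound. It needs neither A1 nor A2.

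\begin{lemma}\label{low}
Suppose that $\theta^2\Delta_t(s)\le K$ for all $s\in[0,w]$, with $K$ a constant. If $R(t,u)\to1$, then $\theta m(w)\to0$.
\end{lemma}

\textsc{Proof of Lemma} \ref{low}. Let $G=\sup_{s\le w}(\theta X(s)-2d(s)^+)\ge0$. The process in the definition of $G_y$ equals $\theta X(s)-(1+N/z-y/z^2)d(s)$. Thus $G_y\ge G$ when $|N|\le z/2$ and $0\le y\le z^2/2$. By \eqref{rep}, for each $\ve>0$ eventually
$$
R(t,u)-1\ge R_w-1\ge\ve\bigl(\pk{G>\ve}-\pk{|N|>z/2}\bigr).
$$
Hence $G\to0$ in probability.

Whenever $\theta\bar\sigma(w)\ge\ve$, there is $s\le w$ with $\theta\sigma(s)=\ve$. For this $s$ we have $2d(s)^+\le K+\ve^2$, and so $\pk{G>1}\ge\Psi((1+K+\ve^2)/\ve)$. Therefore $\theta\bar\sigma(w)\to0$.

Now fix $k\ge1$. Iterating \eqref{sec}, we get $\Delta_t(s)\le2^{-k}\Delta_t(2^ks)+2\bar\sigma^2(w)$ for $s\le2^{-k}w$. It follows that
$$
\theta M(2^{-k}w)\le G+2^{-k}K+3\theta^2\bar\sigma^2(w).
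$$
By \eqref{BT} the variance of the left side tends to $0$, so $\limsup\theta m(2^{-k}w)\le2^{-k}K$. By \eqref{dbl}, $m(w)\le m(2^{-k}w)+2k\bar\sigma(w)$. Thus $\limsup\theta m(w)\le2^{-k}K$, and $k$ is arbitrary. \QED

\begin{lemma}\label{up}
Suppose that A1 holds, $t\to\infty$ and $J(\min(h,1),1)=o(\ell(t))$. Then $R(t,u)\to1$.
\end{lemma}

\textsc{Proof of Lemma} \ref{up}. Fix $0<\delta\le1/(1024\pi)$. Karamata's theorem and $m\le C\sigma$ give $\limsup J(1,2\eta t)/\ell(t)\le C\eta^{\alpha-1}$, with $C$ independent of $\eta$. We can therefore fix $\eta\in(0,1/2]$ so that, for $w=\eta t$, eventually \eqref{small} holds, $h\le w$ and $J(h,2w)\le\delta\ell(t)$. Since $m(t)=o(u)$, \eqref{BT} yields
$$
\pk{M(t-w)>u}\le\exp\Bigl(-\frac{(1+o(1))z^2}{2(1-\eta)^\alpha}\Bigr)=o(\Psi(z)).
$$
So $R(t,u)=R_w+o(1)$.

From $m^2(s)\le2sJ(s,2s)$ and the monotonicity of $m$ we obtain
\begin{equation}\label{ms}
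\theta^2m^2(s)\le2\delta\max(1,s/h),\quad s\le w .
\end{equation}
We have $\theta^2sJ(s,w)\le\delta s/h$ for $h\le s\le w$. For $s\le h$, \eqref{sJ} and \eqref{ms} give $\theta^2sJ(s,w)\le3\delta$. Hence by \eqref{incr}
$$
d(s)\ge\frac s{4h}-2\pi\delta\Bigl(3+\frac sh\Bigr)\ge\frac s{8h}-6\pi\delta,\quad s\le w .
$$
For $y\le z^2/2$ this implies $G_y\le6\pi\delta+\sup_{s\le w}(Y(s)-s/(16h))$. Now \eqref{rep} and \eqref{jen} show that
$$
\limsup R_w\le e^{6\pi\delta}\limsup\E e^{G^*},\qquad G^*=\sup_{s\le w}\Bigl(\theta X(s)-\frac s{16h}\Bigr).
$$
Split $[0,w]$ at the multiples of $h$. By \eqref{BT2} and \eqref{ms}, for $y>0$
$$
\pk{G^*>y}\le2\sum_{k\ge0}\exp\Bigl(-\frac{(y+k/16)^2}{32\pi\delta(k+1)}\Bigr)\le2\sum_{k\ge0}\exp\Bigl(-\frac{\min(y,1/16)(y+k/16)}{32\pi\delta}\Bigr).
$$
The last expression depends only on $y$ and $\delta$, and tends to $0$ as $\delta\downarrow0$. For $y\ge1/16$ it is at most $Ce^{-2y}$, with $C$ independent of $\delta$. By dominated convergence,
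$$
\E e^{G^*}=1+\int_0^\infty e^y\,\pk{G^*>y}\,dy\le1+\omega(\delta),
$$
where $\omega(\delta)\to0$ as $\delta\downarrow0$. Thus $\limsup R(t,u)\le e^{6\pi\delta}(1+\omega(\delta))$, and we let $\delta\downarrow0$. \QED

The next lemma is a form of Pickands' lemma; see D\c{e}bicki, Hashorva and Liu (2017) for general uniform versions.

\begin{lemma}\label{pick}
Let $w=Ka\le t$, where $K>0$ is fixed and $a>0$ varies along the sequence. Suppose that $\theta m(w)$ is bounded, that $\theta X(a\,\cdot)$ converges weakly in $C[0,K]$ to $W$, and that $d(a\,\cdot)\to d_0$ uniformly on $[0,K]$. Then $R_w\to\E\exp\bigl(\sup_{[0,K]}(W-d_0)\bigr)$.
\end{lemma}

\textsc{Proof of Lemma} \ref{pick}. Since $m^2(w)/v(t)=\theta^2m^2(w)/z^2\to0$, \eqref{small} holds eventually. For each $y$, the rv $G_y$ converges in distribution to $\sup_{[0,K]}(W-d_0)$. For $y\le z^2/2$, \eqref{jen} and \eqref{BT2} give $\pk{G_y>y}\le Ce^{-2y}\E e^{2\theta M(w)}\le Ce^{-2y}$. Apply dominated convergence in \eqref{rep}. \QED

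\begin{lemma}\label{conv}
Suppose that A2 holds.\\
(a) If $\ell(h)/\ell(t)\to0$, then $R(t,u)\to1$.\\
(b) If $\ell(hs)/\ell(t)\to\rho$ and $\theta^2\Delta_t(hs)\to s$ for each $s>0$, then $R(t,u)\to1+\rho$.
\end{lemma}

\textsc{Proof of Lemma} \ref{conv}. Fix $K\ge1$ and let $w=Kh$. By \eqref{cvx}, $v(t-w)\le(1-K/z^2)v(t)$. Hence by \eqref{slep}
$$
0\le R(t,u)-R_w\le\frac{2\Psi(\sqrt{z^2+K})}{\Psi(z)}\to2e^{-K/2}.
$$
For $s\le K$ we have $\theta^2v(hs)=s\ell(hs)/\ell(t)\le s$. So the processes $\theta X(h\,\cdot)$ are tight in $C[0,K]$ and $\theta m(w)$ is bounded. By \eqref{cvx} and convexity, the functions $d(h\,\cdot)$ are nonnegative and $3$-Lipschitz on $[0,K]$, and they vanish at $0$.

In case (a), $\ell(Kh)\le2K\ell(h)$, so $W=0$. Applying Lemma \ref{pick} along subsequences on which $d(h\,\cdot)$ converges uniformly, we get $R_w\to1$.

In case (b), Lemma \ref{pick} applies with $W=\sqrt\rho\,B_{1/2}$ and $d_0(s)=(1+\rho)s/2$. The supremum of $W-d_0$ over $[0,\infty)$ is exponentially distributed with mean $\rho/(1+\rho)$, so its exponential has mean $1+\rho$. In both cases it remains to let $K\to\infty$. \QED

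\begin{lemma}\label{loc}
Under the assumptions of Theorem \ref{thm1} there is $A>1$ such that, for $u=\tau^{p/2}\sigma(\tau)$ and $I_\tau=[\tau/A,A\tau]$,
\begin{equation}\label{sand}
(1-o(1))\inf_{t\in I_\tau}R(t,u)\le\RR(u)\le\sup_{t\in I_\tau}R(t,u)+o(1),\quad\tau\to\infty .
\end{equation}
Moreover, uniformly for $t\in I_\tau$,
\begin{equation}\label{ord}
z^2\asymp\tau^p,\qquad h\asymp\tau^{1-p},\qquad\theta^2\asymp\tau^p/v(\tau),\qquad\theta^2m^2(h)\asymp q(\tau).
\end{equation}
\end{lemma}

\textsc{Proof of Lemma} \ref{loc}. For large $\tau$ we have $\inf_{t\ge\tau}\sigma(t)\ge\sigma(\tau)/2$, whence
$$
\pk{X(T)>u}\ge\pk{T>\tau}\Psi(2\tau^{p/2})\ge e^{-(L+3)\tau^p}.
$$
For fixed $A>1$ and large $\tau$ we also have $m^2(\tau/A)\le Cv(\tau/A)\le Cv(\tau)/A$, with $C$ independent of $A$. So by \eqref{BT2}
$$
\pk{M(T)>u,\,T\notin I_\tau}\le2e^{-A\tau^p/(16\pi C)}+e^{-LA^p\tau^p/2}.
$$
For $A$ large this is $o(\pk{X(T)>u})$, and \eqref{sand} follows by conditioning on $T$. Relations \eqref{ord} follow from $v(t)\asymp v(\tau)$ on $I_\tau$ and from the monotonicity and subadditivity of $m$. \QED

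By continuity, every large $u$ equals $\tau^{p/2}\sigma(\tau)$ for some $\tau$, and $u\to\infty$ if and only if $\tau\to\infty$.

\medskip
\textsc{Proof of Theorem} \ref{thm1}. By \eqref{sand}, relation \eqref{equiv} holds if $R(t,u)\to1$ for every choice of $t=t(\tau)\in I_\tau$. Conversely, \eqref{equiv} implies $R(t,u)\to1$ for some such choice.

{\it The case A2.} Here $m^2\asymp v$, so $q(\tau)\asymp\theta^2v(h)=\ell(h)/\ell(t)$ by \eqref{ord}. Sufficiency follows from Lemma \ref{conv}(a). Necessity follows from Lemma \ref{low} with $w=h$ and $K=3$, which applies by \eqref{cvx}.

{\it The case A1, $p\le1$.} Now $h$ is bounded away from $0$ and $\ell(t)\to\infty$, so Lemma \ref{up} gives \eqref{equiv}. Condition \eqref{crit} holds as well, because $q(t)\le C\ell(t^{1-p})/\ell(t)\to0$.

{\it The case A1, $p>1$.} The substitution $r=x^{1-p}$ and Karamata's theorem give
\begin{equation}\label{Jq}
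J(b^{1-p},1)=(p-1)\int_1^bq(x)\ell(x)\frac{dx}x,\qquad\int_1^b\ell(x)\frac{dx}x\sim\frac{\ell(b)}{\alpha-1},\quad b\to\infty .
\end{equation}
If \eqref{crit} holds, take $b=h^{-1/(p-1)}\asymp\tau$. Then $J(h,1)=o(\ell(t))$, and Lemma \ref{up} gives \eqref{equiv}.

Suppose that \eqref{crit} fails. There are $\ve>0$ and $x_n\to\infty$ with
$$
q(x_n)\ge\ve,\qquad\sup_{1\le x\le x_n}q(x)\le Cq(x_n).
$$
Indeed, this is immediate if $q$ is bounded, and otherwise we take points at which the continuous function $q$ attains its running maximum. Put $w_n=x_n^{1-p}\to0$. By \eqref{Jq},
\begin{equation}\label{peak}
w_nJ(w_n,1)\le Cw_nq(x_n)\ell(x_n)=Cm^2(w_n).
\end{equation}
The continuous function $x\mapsto x^pm^2(w_n)/v(x)$ is at least $\ve$ at $x_n$. As $n\to\infty$ it tends to $0$ uniformly on compact subsets of $[1,\infty)$. Hence, for large $n$, it equals $\ve$ at some $\tau_n\in[1,x_n]$, and $\tau_n\to\infty$.

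Take $\tau=\tau_n$ and any $t\in I_\tau$. By \eqref{ord},
$$
\theta m(w_n)\asymp1,\qquad w_n\le\tau_n^{1-p}\le Ch .
$$
Apply \eqref{incr} with $\eta=1/2$, and then \eqref{sJ} with $a=w_n$, \eqref{peak} and $J(1,t/2)\le C\ell(t)$. For $s\le w_n$ this gives
$$
\theta^2\Delta_t(s)\le C\theta^2\bigl(w_n\ell(t)+m^2(w_n)\bigr)=C\Bigl(\frac{w_n}h+\theta^2m^2(w_n)\Bigr)\le C .
$$
If \eqref{equiv} held, we could choose $t$ so that $R(t,u)\to1$. Lemma \ref{low} would then give $\theta m(w_n)\to0$, a contradiction. \QED

\textsc{Proof of Remark} \ref{rem1}. Since $v\le2\pi m^2$, \eqref{crit} implies \eqref{crit2}. Under A2 the converse follows from $m\le C\sigma$. Assume A1. If $p<\alpha$, then \eqref{crit} always holds: this was shown above for $p\le1$, and for $1<p<\alpha$ we have $t^p/v(t)\to0$. If $p>\alpha$, then \eqref{crit2} says that $\sigma(s)=o(f(s))$ as $s\downarrow0$, where $f(t^{1-p})=t^{-p/2}\sigma(t)$. The function $f$ is regularly varying at $0$ with index $(p-\alpha)/(2p-2)>0$. So \eqref{dbl} and Potter's bounds give $m(s)=o(f(s))$, which is \eqref{crit}. \QED

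\textsc{Proof of Theorem} \ref{thm2}. Write $\overline F(u)=\pk{X(T)>u}$. By A2, $v$ is an increasing bijection of $[0,\infty)$. We compare each statement with the condition
\begin{equation}\label{neg}
\pk{v(T)>u^2/K}=o(\overline F(u)),\quad u\to\infty,\qquad\text{for each }K>0 .
\end{equation}

{\it Equivalence of (i) and \eqref{neg}.} It follows from the inequalities, valid for $\lambda>1$,
$$
\Psi(\lambda\sqrt K)\,\pk{v(T)>u^2/K}\le\overline F(\lambda u)\le\pk{v(T)>u^2/K}+\overline F(u)\sup_{x\ge\sqrt K}\frac{\Psi(\lambda x)}{\Psi(x)},
$$
since the last supremum tends to $0$ as $K\to\infty$.

{\it Equivalence of (ii) and \eqref{neg}.} Assume (ii) and define $t$ by $v(t)=u^2/K$. Choose $s<t$ for which the expression defining $\Lambda(t)$ is at least $\Lambda(t)/2$. Since $\Psi(x)\ge ce^{-x^2}$ for $x\ge0$,
$$
\frac{\overline F(u)}{\pk{T>t}}\ge\frac{\pk{T>s}}{\pk{T>t}}\,\Psi\Bigl(\frac u{\sigma(s)}\Bigr)\ge c\exp\Bigl(\Bigl(\frac{\Lambda(t)}2-K\Bigr)\frac{v(t)}{v(s)}\Bigr)\to\infty .
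$$
This is \eqref{neg}. Conversely, let $\Lambda(t_n)\le\lambda$ for some $\lambda>0$ and $t_n\to\infty$. Then $\pk{v(T)>y}\le\pk{T>t_n}e^{\lambda v(t_n)/y}$ for all $y>0$. With $u_n^2=4\lambda v(t_n)$ we obtain
$$
\overline F(u_n)=\int_0^\infty\pk{v(T)>u_n^2/x^2}\varphi(x)\,dx\le\pk{T>t_n}\int_0^\infty e^{x^2/4}\varphi(x)\,dx=\frac{\pk{T>t_n}}{\sqrt2}.
$$
So \eqref{neg} fails for $K=4\lambda$.

{\it Sufficiency.} By A1 and the monotonicity of $\ell$, we have $\ell(t/z^2)/\ell(t)\to0$ as $t,z\to\infty$. Thus, by Lemma \ref{conv}(a), for each $\ve>0$ there are $t_*$ and $K$ such that $R(t,u)\le1+\ve$ whenever $t\ge t_*$ and $z^2\ge K$. Using \eqref{slep} we get
\begin{equation}\label{three}
\pk{M(T)>u}\le2\Psi(u/\sigma(t_*))+(1+\ve)\overline F(u)+\pk{v(T)>u^2/K}.
\end{equation}
The first term is $o(\overline F(u))$, because $\overline F(u)\ge\pk{T>2t_*}\Psi(u/\sigma(2t_*))$. So \eqref{neg} implies \eqref{equiv}.

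{\it Necessity.} By A1, the finite-dimensional distributions of $X(t\,\cdot)/\sigma(t)$ converge to those of $B_{\alpha/2}$ as $t\to\infty$. For $\alpha<2$ the vector $(B_{\alpha/2}(1/2),B_{\alpha/2}(1))$ is nondegenerate. Hence $\pk{X(t/2)>\sqrt K\sigma(t),\,X(t)\le0}\ge c_K>0$ for all large $t$. For large $u$ it follows that
$$
\pk{M(T)>u}-\overline F(u)\ge\pk{X(T/2)>u,\,X(T)\le0}\ge c_K\,\pk{v(T)>u^2/K}.
$$
So \eqref{equiv} implies \eqref{neg}. \QED

\textsc{Proof of Corollary} \ref{cor}. {\it Ad (a).} For unbounded $T$ we check statement (ii) of Theorem \ref{thm2}. If the tail of $T$ is rapidly varying, take $s=t/2$. If $\E e^{\ve v(T)}<\infty$, then $-\log\pk{T>t}\ge\ve v(t)-C$, so $\liminf_{t\to\infty}\Lambda(t)\ge\ve v(s)$ for each fixed $s$. Under \eqref{twos} take $s=(t^{p_1}/2)^{1/p_2}$. Then $\Lambda(t)\ge t^{p_1}v(s)/(2v(t))$, and this bound is regularly varying with index $p_1+\alpha p_1/p_2-\alpha>0$.

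Let $T$ have a finite right endpoint $b$ and let $v(s)=o(s)$ at zero. Lemma \ref{conv}(a) shows that $R(t,u)\to1$ as $u\to\infty$, uniformly for $t\in[b/2,b]$. By \eqref{slep}, $\pk{M(b/2)>u}$ is negligible compared with $\overline F(u)\ge\pk{T>3b/4}\Psi(u/\sigma(3b/4))$. This gives \eqref{equiv}.

{\it Ad (b).} We choose increasing positive sequences $t_k\to\infty$ and $b_k\to\infty$ with
\begin{equation}\label{lac}
b_k\,v(t_{k-1})/v(t_k)\to0,\qquad b_k/b_{k+1}\to0 .
\end{equation}
For the first claim, take $b_k=\phi(t_k)$ and select $t_k$ inductively from a sequence along which $\phi/v\to0$. For the second, take $t_0=2$ and $b_k=t_k^{p_1}=t_{k-1}^{p_2}$; then \eqref{lac} holds because $p_1+\alpha p_1/p_2-\alpha<0$. Let $T$ take values in $\{t_0,t_1,\ldots\}$, with $\pk{T\ge t_k}=e^{-b_k}$ for $k\ge1$. Then $\pk{T>t}=e^{-b_k}$ on $[t_{k-1},t_k)$, which gives the required bounds on the tail.

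Let $u_k^2=4b_kv(t_{k-1})$. Then
$$
\overline F(u_k)\le\Psi(2\sqrt{b_k})+\tfrac12e^{-b_k}\sim\tfrac12e^{-b_k},\qquad\pk{M(T)>u_k}\ge e^{-b_k}\,\pk{M(t_k)>u_k}.
$$
By \eqref{lac}, $u_k/\sigma(t_k)\to0$. For $\alpha<2$ we have $\sup_{[0,1]}B_{\alpha/2}>0$ a.s., by the law of the iterated logarithm. The convergence of the finite-dimensional distributions of $X(t_k\,\cdot)/\sigma(t_k)$ therefore implies $\pk{M(t_k)>u_k}\to1$. Since $\RR\le2$ by \eqref{slep}, we conclude that $\RR(u_k)\to2$.

Next let $\tilde u_k^2=b_{k+1}v(t_k)$. For each $K$ and large $k$,
$$
\pk{v(T)>\tilde u_k^2/K}\le e^{-b_{k+1}},\qquad\overline F(\tilde u_k)\ge e^{-b_k}\Psi(\sqrt{b_{k+1}})=e^{-(1/2+o(1))b_{k+1}} .
$$
So \eqref{three} gives $\RR(\tilde u_k)\to1$. \QED

\textsc{Proof of Theorem} \ref{thm3}. The case $p\le1$ was settled in the proof of Theorem \ref{thm1}, so let $p>1$.

{\it Ad (a).} The ratio $t^p/v(t)$ is bounded at infinity and $m(t^{1-p})\to0$, so \eqref{crit} holds.

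{\it Ad (b).} If $v(s)=O(s^\gamma)$ with $\gamma\in(0,1)$, then $m^2(s)=O(s^\gamma)$ by \eqref{dbl}. Thus $q(t)\le Ct^{p+\gamma(1-p)}/v(t)$, which tends to $0$ for $\gamma$ close to $1$. Conversely, \eqref{crit} and $v(t)=O(t^3)$ at infinity give $v(s)=O(s^{(p-3)/(p-1)})$ at zero, and $p$ can be taken arbitrarily large.

{\it Ad (c).} By \eqref{dbl}, $m^2(s)\asymp s^\beta$ for $s\le1$. So $q(t)\asymp t^{(1-\beta)(p-p^*)}$, and the first claim follows from Theorem \ref{thm1}.

Let $p>p^*$ and note that $p^*>\alpha$. Take any $t\in I_\tau$ and put $a=\theta^{-2/\beta}$. By \eqref{ord}, $\theta\to\infty$ and $\theta^2h^\beta\asymp q(\tau)\to\infty$, so $a=o(h)$. For fixed $K$ and $s\le K$ we thus have $0\le\theta^2\Delta_t(as)\le CKa/h\to0$. By self-similarity, $\theta X(a\,\cdot)$ is distributed as $B_{\beta/2}+\theta^{1-\alpha/\beta}B_{\alpha/2}$. Lemma \ref{pick} and \eqref{sand} give
$$
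\liminf_{u\to\infty}\RR(u)\ge\E\exp\Bigl(\sup_{s\in[0,K]}\bigl(B_{\beta/2}(s)-s^\beta/2\bigr)\Bigr).
$$
The right side grows linearly as $K\to\infty$, since Pickands' constant is positive (Piterbarg (1996)). \QED

\textsc{Proof of Theorem} \ref{thm4}. Let $\rho(\tau)=\ell(\tau^{1-p})/\ell(\tau)$, which lies in $[0,1]$ for $\tau\ge1$. Take any $t\in I_\tau$ and fix $s>0$. Since $\ell$ is slowly varying, $\ell(t)\sim\ell(\tau)$ and $(v(2t)-v(t))/t\sim\ell(t)$. So \eqref{cvx} gives $\theta^2\Delta_t(hs)\to s$.

We now use $h\asymp\tau^{1-p}$. If $p<1$, then $\ell(hs)\sim\ell(\tau^{1-p})$. If $p>1$, then $\ell(hs)$ and $\ell(\tau^{1-p})$ both tend to $\ell(0+)$. If $p=1$, then both are bounded, while $\ell(\tau)\to\infty$. In each case $\ell(hs)/\ell(t)-\rho(\tau)\to0$. Applying Lemma \ref{conv}(b) along subsequences on which $\rho(\tau)$ converges, we obtain $R(t,u)-1-\rho(\tau)\to0$ uniformly for $t\in I_\tau$. The claim follows from \eqref{sand}. \QED

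\textsc{Proof of Remark} \ref{rem3}. By \eqref{dbl}, $m(s)=O(s)$ at zero, so $q(t)=O(t^{1-p})\to0$. For $t\in\{2\pi,4\pi,\ldots\}$ we have $v(t)+16-2\pi\le v(t-\pi)\le Ct$. Since $e^{x^2/2}\Psi(x)$ is decreasing,
$$
R(t,u)\ge\frac{\Psi(u/\sigma(t-\pi))}{\Psi(u/\sigma(t))}\ge e^{cu^2/t^2}.
$$
Restricting to $T>u^{2/(p+1)}$ shows that $-\log\pk{X(T)>u}=O(u^{2p/(p+1)})=o(u^p)$. Hence $\pk{T>u/K}=o(\pk{X(T)>u})$ for each $K>0$. Therefore $\liminf_{u\to\infty}\RR(u)\ge e^{cK^2}$, and $K$ is arbitrary. \QED

\end{document}
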